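\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\operatorname{rev}}

\begin{document}

\title{Additivity of on-line decision complexity can fail by a non-decreasing
term $f(n)$ in all long windows of a sequence exactly if $\sum f(n)/n^2$ converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The on-line complexities of the odd and the even bits of a string can together
exceed its Kolmogorov complexity by a linear term. We determine how much of this
excess can be kept if the observation may start at any moment. For non-decreasing
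$f$, there is a sequence in which, for all large $n$, every window of length $n$
has excess at least $f(n)$, if and only if $\sum f(n)/n^2<\infty$. The same test
decides whether a stationary process, not necessarily computable, can have this
excess with probability bounded away from zero. For the expected excess, and
non-increasing $f(n)/n$, the test is $\sum f(n)/(n^2\log\log n)<\infty$.
\end{abstract}

\section{Introduction}

Let $x$ and $y$ be two time series. One predictor must produce $x_i$ from the
past of both series, and another must produce $y_i$ from this past and $x_i$.
With Shannon entropy their costs add up to the joint entropy, and this allows
mutual information to be split into directed flows. Bauwens \cite{B09} proved
that with on-line decision complexity \cite{CSVV} the sum can exceed $K(x,y)$ by
a linear term. A logarithmic excess already followed from Muchnik's work on
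supermartingales \cite{Muchnik}.

The strongest published examples are in \cite{B14}. There it is shown that the
largest excess per bit is asymptotically at least $\frac12\log\frac32$ and less
than $\frac12$, that each predictor may need almost all of $K(x,y)$, and that
exchanging $x$ and $y$ may remove the excess. The last property suggests a
direction of instantaneous influence. For space-bounded complexity, additivity
holds after a linear increase of the space bound \cite{BM}.

These examples are single strings, or prefixes of a sequence, so the predictors
start at an origin chosen by the construction. A recorded time series has no such
origin. It is a window of a longer signal, which is usually modelled as
stationary. We ask how far the lower bounds can be extended to this setting, a
question that does not seem to have been studied. A linear excess turns out to be
impossible, and the attainable non-decreasing rates are characterized exactly.
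For instance, one sequence has excess $n/(\log n\,(\log\log n)^2)$ in all long
windows, and none has excess $n/(\log n\,\log\log n)$. At every attainable rate
the asymmetry of \cite{B14} can be kept in all long windows, and its factor
$2-\eps$ can be kept almost surely for an ergodic process. The best constant for
single strings is not addressed.

The sequences of \cite{B14} are used as black boxes. The upper bounds combine two
known ideas. Strings without a simple probabilistic model contain information
about the halting problem \cite{GTV,VS}, and facts that can be read from many
windows force mutual information between them \cite{Debowski}. The processes in
\cite{Debowski} repeat the bits of a fixed sequence in random order, whereas
on-line complexity requires control of the order. Our constructions use periodic
layers, as for Toeplitz sequences \cite{JK}. Lemma~\ref{lem:pads} is related to
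sequences with only complex substrings \cite{DLS,RU}. Those have a linear
randomness deficiency, which is too much here.

\section{Definitions and notation}

Logarithms are binary. $K$ is prefix complexity, and $K^w$ is prefix complexity
with oracle $w$. Symmetry of information and the coding theorem for $K$ are used
without comment, see \cite{LV}.

Let $\Sigma=\{0,1\}^2$, with zero symbol $0=(0,0)$ and bitwise addition $\oplus$.
A word $u=(x_1,y_1)\dots(x_n,y_n)$ has length $l(u)=n$. It is read as a dialogue
$x_1y_1\dots x_ny_n$ in which speaker 1 says the $x_i$ and speaker 2 says the
$y_i$. Exchanging $x$ and $y$ gives $u^\top$, and reversing the order of the
symbols gives $\rev(u)$. For a sequence $w$, let $w^m=w_1\dots w_m$. A
\emph{window} of a word or sequence is its restriction to a finite interval.
Processes $Z$ take values in $\Sigma$. Neither the processes nor the functions
$f$ below are assumed to be computable.

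For $a=1,2$, the \emph{on-line decision complexity} $K_a(u)$ is the minimal
length of a program, for a fixed optimal interpreter, that outputs each bit of
speaker $a$ when given all earlier bits of the dialogue. These are
$C_{\rm odd}$ and $C_{\rm ev}$ of \cite{B14}, and within $O(\log n)$ they are
$K(x|y\uparrow)$ and $K(y|x\uparrow^+)$ of \cite{B09}. The \emph{excess} is
$$
 \Delta(u)=K_1(u)+K_2(u)-K(u).
$$
The two programs and $n$ determine $u$, and $K_a(u)\leq\min\{n,K(u)\}+O(1)$. Hence
\begin{equation}\label{eq:trivial}
 -O(\log n)\leq\Delta(u)\leq\min\{n,K(u)\}+O(1).
\end{equation}

A \emph{strategy} of a speaker gives each of his bits as a function of the
earlier bits. A function $Q:\Sigma^n\to[0,1]$ is an \emph{$a$-semimeasure} if,
for every strategy of the other speaker, its sum over the words that follow this
strategy is at most 1. By averaging, $\sum_uQ(u)R(u)\leq1$ whenever $R(u)$ is the
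product of the probabilities that a randomized strategy of the other speaker
gives to his bits in $u$. Two examples will be used.
\begin{itemize}
\item Against a fixed strategy, a program produces at most one word of length
$n$. Therefore $M_a(u)=2^{-K_a(u)}/(n+c_0)$ is a lower semicomputable
$a$-semimeasure, for a suitable constant $c_0$.
\item A probability distribution $P$ on $\Sigma^n$ factors as $P=P_1P_2$, where
$P_a$ is the product of the conditional probabilities of the bits of speaker $a$
(with $0/0=1/2$); compare \cite[Lemma 8]{B14}. $P_a$ is an $a$-semimeasure, and
it describes a randomized strategy of speaker $a$.
\end{itemize}
Filling the tree of prefixes with sums and maxima turns an $a$-semimeasure into
an on-line semimeasure in the sense of \cite{CSVV}. The on-line coding theorem of
that paper (see also \cite[Theorem 4]{B14}) thus gives the following. If a program
of length $d$ lower semicomputes an $a$-semimeasure $Q$ on $\Sigma^n$, then
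\begin{equation}\label{eq:coding}
 K_a(u)\leq-\log Q(u)+O(d+\log n).
\end{equation}

Two more results are taken from \cite{B14}. By its Theorem 2, and because
$\log\frac43>0.4$, there is a sequence $w$ such that
\begin{equation}\label{eq:linear}
 \Delta(w^m)\geq0.4\,m-O(1),\qquad \Delta\big((w^m)^\top\big)\leq O(\log m).
\end{equation}
By its Theorem 1, for every $\eps>0$ there are $\delta>0$ and a sequence $w$ such
that for $a=1,2$ and all large $m$,
\begin{equation}\label{eq:two}
 K_a(w^m)\geq(1-\eps)K(w^m)+\delta m.
\end{equation}

\section{Main result and proof tactic}

\begin{proposition}\label{prop:main}
For a non-decreasing function $f\geq0$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\sum_n f(n)/n^2<\infty$.
\item There is a $z\in\Sigma^\ZZ$ such that for all large $n$, every window $u$
of $z$ of length $n$ satisfies $\Delta(u)\geq f(n)$.
\item For every $\eps\in(0,1)$ there is a stationary ergodic process $Z$ such
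that almost surely, for all large $n$,
$$\min\{K_1(Z^n),K_2(Z^n)\}\geq(1-\eps)K(Z^n)+f(n).$$
\item There is a stationary process $Z$ with
$\liminf_n\Pr[\Delta(Z^n)\geq f(n)]>0$.
\end{enumerate}
In {\rm(b)} one may also require that $\Delta(u)-\Delta(u^\top)\geq f(n)$.
\end{proposition}

Rare windows can make the expected excess larger, but only slightly.

\begin{proposition}\label{prop:mean}
Let $f\geq0$ and let $f(n)/n$ be non-increasing. There is a stationary process
with $\E\Delta(Z^n)\geq f(n)$ for all large $n$, if and only if
$$
 \sum_{n\geq4}\frac{f(n)}{n^2\log\log n}<\infty.
$$
In that case the process can be chosen ergodic.
\end{proposition}

The upper bounds come from Lemma~\ref{lem:omega}: a word with large excess
becomes simpler when a prefix of the halting probability is given. Many adjacent
windows can share one copy of this prefix. So at each scale with a large excess
the complexity per symbol drops, and the sum of all drops is finite.

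For the lower bounds, a prefix of $w$ of length about $f(2^i)$ is repeated with
period $2^i$. Condition (a) says that there is room for all these copies. This
suffices for (c) and, with other lengths, for Proposition~\ref{prop:mean}.

Most of the work goes into (b), because a window can start in the middle of
copies of many sizes. There are two difficulties. First, the window shows symbols
of $w$ in the wrong order. Therefore the symbols are encrypted with one-time
pads, and each pad is written backwards in front of its ciphertext. From any
starting point, the symbols then become readable in the right order. Second, the
window contains fragments of very long pads and ciphertexts. These can be much
longer than $f(n)$, and if they were uniformly random, some of them would spell
out $w$. Lemma~\ref{lem:pads} modifies a random word slightly, so that
\emph{every} fragment is typical for a simple distribution. By
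Lemma~\ref{lem:noise} such fragments have little effect on the excess.

\section{Proof}

The first two lemmas list operations that almost preserve the excess. Their
hypotheses are symmetric in $x$ and $y$, so they also apply to the exchanged
words. Their constants are absolute.

\begin{lemma}\label{lem:edit}
Let $l(u)\leq n$. Each of the following operations changes $K_1(u)$, $K_2(u)$ and
$K(u)$ by at most $O(d+\log n)$.
\begin{enumerate}[\rm(i)]
\item Deleting the positions in a list of complexity $d$, where for each of them
the list states that it holds $0$, or names an earlier position with the same symbol.
\item Replacing $u_t$ by $u_t\oplus u_s$, for a list of complexity $d$ of disjoint
pairs $s<t$.
\item Changing at most $\eta n$ symbols, where $d=\sqrt\eta\,n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u'$ be the new word. In (iii), take $u\oplus u'$ as the list; its complexity
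is $O(\sqrt\eta\,n+\log n)$. In all cases, given the list and $l(u)$, the past of
either dialogue can be translated into the past of the other. The next bit is
then either known, or obtained from the next bit of the same speaker in the other
dialogue by adding a known bit. So programs translate in both directions.
\end{proof}

A word $v$ is \emph{$d$-noise for} a string $D$ if there is a rational
probability distribution $P$ on $\Sigma^{l(v)}$ with
$$
 K(P)\leq d,\qquad K(v|D)\geq-\log P(v)-d.
$$
In that case $v$ is $(d+K(s|D)+O(1))$-noise for any string $s$.

\begin{lemma}\label{lem:noise}
Let $l(u)\leq n$ and let $J$ be a set of positions with $K(J)\leq d$. Let $v$ be
the restriction of $u$ to $J$, and let $s$ be the rest of $u$. If $v$ is
$d$-noise for $s$, then $|\Delta(u)-\Delta(s)|\leq O(d+\log n)$.
\end{lemma}

\begin{proof}
Terms $O(d+\log n)$ are omitted in relations between complexities. We have
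$K(v|s)=-\log P(v)$, and hence $K(u)=K(s)-\log P(v)$. Since $P=P_1P_2$, it
suffices to show for $a=1,2$ that
$$
 K_a(u)=K_a(s)-\log P_a(v).
$$
Let $b$ be the other speaker. Write $u(s',v')$ for the word with $v'$ on $J$ and
$s'$ elsewhere.

Fix a strategy of $b$ and a program $p$. Let speaker $a$ use $p$ for the dialogue
outside $J$, and $P_a$ for the dialogue on $J$. Every $u(s',v')$ that follows the
strategy of $b$, and for which $p$ is correct on $s'$, arises with probability
$P_a(v')$. Summing over $p$ with weights $2^{-l(p)}$ shows that $M_a(s')P_a(v')$
is an $a$-semimeasure. Now \eqref{eq:coding} gives the inequality $\leq$.

For the other inequality let
$$
 Q(s')=\sum_{v'}M_a(u(s',v'))\,P_b(v').
$$
A strategy of $b$ outside $J$, combined with $P_b$ on $J$, is a randomized
strategy for the whole dialogue. Hence $Q$ is an $a$-semimeasure. By
\eqref{eq:coding}, $Q(s)\leq2^{-r}$ for an integer $r=K_a(s)-O(d+\log n)$. The
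function $v'\mapsto2^rM_a(u(s,v'))P_b(v')$ has sum at most 1, and it is lower
semicomputable given $s,r,P,J$. Therefore
$$
 -\log P_a(v)-\log P_b(v)=K(v|s)\leq K_a(u)-K_a(s)-\log P_b(v).\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:pads}
For all $\eta>0$, $k$ and $D$ there is a random pair $(r,r^\circ)$ of words in
$\Sigma^k$ with the following properties. The word $r$ is uniformly distributed.
The expected number of positions where $r$ and $r^\circ$ differ is at most
$\eta k$. For every outcome and every $n\geq2$, all windows of $r^\circ$ of
length at most $n$ are $O(n/\log^4n)$-noise for $D$. The constant depends only on
$\eta$.
\end{lemma}

\begin{proof}
Let $V\in\Sigma^\ZZ$ be uniformly random. A \emph{$t$-interval} is an interval
$I=[h2^t,(h+1)2^t)$ with $h\in\ZZ$, and $\hat I$ is its union with its two
neighbours. For $t\geq t_0$, call $I$ \emph{bad} if
$$
 K(V|_{\hat I}\mid D)<2|\hat I|-2^{t/2}.
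$$
This has probability at most $2^{-2^{t/2}}$. Choose $t_0$ such that these bounds
sum to at most $\eta$. Obtain $V^\circ$ by \emph{erasing} all bad intervals, that
is, by filling them with zeros. Let $r$ and $r^\circ$ be the restrictions of $V$
and $V^\circ$ to $[1,k]$. The first two properties are clear.

Let $v$ be the window of $V^\circ$ on an interval $J$ of length at most $n$. If
$n$ is bounded, or if all of $J$ is erased, take $P$ concentrated on $v$.
Otherwise choose $s$ with $4n\leq2^s<8n$, and let $I$ be the $s$-interval of a
position of $J$ that is not erased. Let $U=V|_{\hat I}$ and $N=|\hat I|$. Since
$I$ is not bad,
\begin{equation}\label{eq:U}
 K(U|D)\geq2N-O(\sqrt n).
\end{equation}
If $2^t\leq n$, each $t$-interval that meets $J$ lies in $\hat I$, together with
its neighbours. The erasures in $J$ are now described for three ranges of $t$.
\begin{itemize}
\item $2^t>n$. Together these intervals erase a prefix and a suffix of $J$, which
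take $O(\log n)$ bits to specify.
\item $2^t\leq\frac1{12}\log n$. Give the table of all contents of three
consecutive $t$-intervals that make the middle one bad. It has
$4^{3\cdot2^t}\leq\sqrt n$ bits.
\item $\frac1{12}\log n<2^t\leq n$. List the bad $t$-intervals that meet $J$. If
there are any, select at least a third of them, say $h$, whose triples are
disjoint. Describe $U$ by the choice of these intervals, the shortest programs
for their triples, and the remaining symbols. With $g=2^{t/2}$ this gives
$$
 K(U|D)\leq2N-hg+h\log(eN/h)+O(\log n).
$$
If $g-\log(eN/h)\geq1$, then $h=O(\sqrt n)$ by \eqref{eq:U}. Otherwise
$h\leq eN2^{1-g}$, where $g^2>\frac1{12}\log n$. In both cases $h=O(n/\log^6n)$.
There are $O(\log n)$ values of $t$, and each interval takes $O(\log n)$ bits.
\end{itemize}
These data and the location of $J$ define a total function
$G:\Sigma^N\to\Sigma^{l(v)}$ with $G(U)=v$ and $K(G)=O(n/\log^4n)$. Let $P$ be the
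image of the uniform distribution under $G$. Describing $U$ by its index in
$G^{-1}(v)$ gives
$$
 K(U|D)\leq K(v|D)+K(G)+2N+\log P(v)+O(1).
$$
Together with \eqref{eq:U} this proves the lemma.
\end{proof}

Let $B\geq16$ be a power of two, and let $L_j=B^j$. A \emph{layout} is a family of
pairwise disjoint \emph{layers}
$$
 T_j=S_j+(L_j/4)\ZZ,\qquad S_j\subseteq[0,L_j/8),\qquad j\geq j_0,
$$
such that, with $k_j=|S_j|$ and some constant integer $C\geq1$, the following
holds for all $j>j_0$ and all intervals $I$ of length at most $L_j$.
\begin{enumerate}[(L1)]
\item $k_j=O(k_{j-1})$, and $k_j$ grows at least exponentially in $j$.
\item $I$ meets at most one $T_i$ with $i>Cj$, and $|T_i\cap I|=O(j^2k_j)$ for
all $i>j$.
\item For all $i$, the set $(T_i\cap I)-\min I$ has complexity $O(j^2)$.
\end{enumerate}
The translates of $S_j$ that form $T_j$ are called \emph{slots}. Different slots
of $T_j$ are at distance more than $L_{j-1}$.

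\begin{lemma}\label{lem:transfer}
For every layout, every sequence $w$ and every $\eps>0$, there is a
$z\in\Sigma^\ZZ$ with the following property. For all large $j$ and every window
$u$ of $z$ with $L_{j-1}\leq l(u)<L_j$, there is an $m\geq k_{j-1}$ such that
$$
 |\Delta(u)-\Delta(w^m)|\leq\eps m,\qquad
 \big|\Delta(u^\top)-\Delta\big((w^m)^\top\big)\big|\leq\eps m.
$$
Moreover, $z$ has period $L_i$ on each $T_i$, and it is $0$ outside the layers.
\end{lemma}

\begin{proof}
Cut $w$ into consecutive blocks $W_j$ of length $k_j$, and let
$m_j=\sum_{i\leq j}k_i$. By (L1), $m_j=O(m_{j-1})$. Fix a small $\eta>0$.

The layers are filled in increasing order. For layer $j$, draw independent
uniform \emph{pads} $r,r'\in\Sigma^{k_j}$, and form the four \emph{ideal words}
$$
 \rev(r),\qquad r\oplus W_j,\qquad\rev(r'),\qquad r'\oplus W_j.
$$
Each of them is uniformly distributed. Modify each as in Lemma~\ref{lem:pads},
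where $D=D_j$ is the list of the modified words of all lower layers. With
probability at least $2/3$, at most $12\eta k_j$ symbols are changed. Let $R_j$ be
the concatenation of the pads of the layers up to $j$. With probability at least
$1/2$ we have $K^w(rr'|R_{j-1})\geq4k_j-1$. Fix an outcome with both properties.
Write the four modified words cyclically, in the above order, into the slots of
$T_j$. With zeros outside the layers, this defines $z$. Symmetry of information
loses $O(j)$ bits per layer, so
\begin{equation}\label{eq:R}
 K^w(R_j)\geq2\,l(R_j)-O(j^2).
\end{equation}

Let $u$ be the window on $I=[p,p+n)$, with $L_{j-1}\leq n<L_j$. Its
\emph{pattern} consists of $n$, $p\bmod L_{Cj}$, the sets $S_i$ for $i\leq Cj$,
and the set $(T_i\cap I)-p$ for the layer $i>Cj$ that meets $I$, if there is one.
By (L3) the pattern has complexity $O(j^3)$. We transform $u$ into $w^m$ in five
steps. Except in the third step, all lists and sets of positions are computed
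from the pattern.

\begin{itemize}
\item \emph{Remove the layers $i>j$, highest first.} The interval $I$ meets at
most one slot of $T_i$. So the word $v$ to be removed is a window of one modified
word, of length $O(j^2k_j)$. By Lemma~\ref{lem:pads} and (L1) it is
$O(k_j/j^2)$-noise for $D_i$. By (L2), all other layers still present have index
below $i$ and at most $Cj$. Hence the rest $s$ of the current word satisfies
$K(s|D_i)=O(j^3)$, and Lemma~\ref{lem:noise} applies with $d=O(k_j/j^2+j^3)$.
There are $O(j)$ removals, so the total error is $o(k_j)$.

\item \emph{Remove zeros and repetitions.} Delete the positions outside the
layers, and for each $i\leq j$ the positions of $T_i$ from $p+L_i$ on. By
Lemma~\ref{lem:edit}(i) the error is $O(j^3)$. Each entry of each modified word
now occurs at most once, so at most $4m_j$ symbols remain.

\item \emph{Restore the ideal words.} At most $12\eta m_j$ symbols change. By
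Lemma~\ref{lem:edit}(iii) the error is $O(\sqrt\eta\,m_j+j)$.

\item \emph{Decrypt.} To each entry of $W_i$ belong two pairs, each consisting of
a pad entry and a ciphertext entry. For every pair with both members present, add
the earlier member to the later one, which thereby becomes an entry of $W_i$. If
an entry of $W_i$ is obtained twice, delete the second copy. By
Lemma~\ref{lem:edit}(ii) and (i) the error is $O(j^3)$.

We check that the decrypted entries appear in the order of $w$. Consider layer $i$
on $[p,p+L_i)$, and put $k=k_i$. By symmetry between the pads, assume that $p$ lies
after the first position of a slot holding $\rev(r)$, and not after the first
position of the next slot holding $\rev(r')$. For some $0\leq h<k$ the layer shows
first $r_h,\dots,r_1$, then a suffix of $r\oplus W_i$ (all of it if $h>0$), then
all of $\rev(r')$ and $r'\oplus W_i$, and only afterwards $r_k,\dots,r_{h+1}$. So
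entries $1,\dots,h$ of $W_i$ are first obtained in $r\oplus W_i$, and entries
$h+1,\dots,k$ in $r'\oplus W_i$, in increasing order.

The members of a pair lie in different slots. Hence all entries of $W_i$ are
obtained after $p+L_{i-1}$, and thus after those of the lower layers. Finally,
$[p,p+L_i)\subseteq I$ for $i<j$, and $I$ is an initial part of $[p,p+L_j)$. So the
decrypted entries spell $w^m$, with $m_{j-1}\leq m\leq m_j$.

\item \emph{Remove the remaining entries.} They form a word $v$ that contains at
most one member of each pair. Given $w$ and the pattern, $v$ determines $l(v)$
different entries of $R_j$. Therefore
$$
 K^w(R_j)\leq K(v|w^m)+2\big(l(R_j)-l(v)\big)+O(j^3).
$$
By \eqref{eq:R}, $v$ is $O(j^3)$-noise for $w^m$, with $P$ uniform. By
Lemma~\ref{lem:noise} the error is $O(j^3)$.
\end{itemize}
For both $u$ and $u^\top$ the total error is $O(\sqrt\eta\,m_j)+o(m_j)$, where
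the first constant does not depend on $\eta$. Since $m_j=O(m)$, this is at most
$\eps m$ if $\eta$ is small and $j$ is large.
\end{proof}

For typical windows a simpler construction suffices. Let $k_i$, $i\geq i_0$, be
non-decreasing positive integers with $\sum_ik_i2^{-i}\leq1/8$, and let $\theta$
be a uniformly random 2-adic integer. A \emph{block of level $i$} begins at each
$t\in\ZZ$ for which $2^i$ divides $\theta+t$. It has length $k_i$ and carries
$w^{k_i}$. Almost surely each position lies in finitely many blocks. Let $Z_t$ be
the symbol at $t$ of the highest block containing $t$, or $0$ if there is none.
This \emph{block process} is stationary and ergodic, because it is a factor of
the ergodic map $\theta\mapsto\theta+1$.

\begin{lemma}\label{lem:blocks}
Suppose that no block contains position $0$. For each $n\geq2$ there is an
$m\leq n$ such that $K_1$, $K_2$ and $K$ have the same values on $Z^n$ and $w^m$,
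within $O(\log^2n)$. If a block of level $i$ begins in $[1,n/2]$, then
$m\geq\min\{k_i,n/2\}$.
\end{lemma}

\begin{proof}
Consider a highest block that begins in $[1,t]$. It meets no higher block.
Indeed, a higher block cannot begin inside it, because $k_i<2^i$, and one that
begins earlier and reaches it would contain $0$. So $Z$ shows this block
completely. If it contains $t$, it has shown all entries of $w$ before the one at
$t$. If it ended before $t$, then $Z_t$ is $0$ or repeats one of its entries,
because $k_i$ is non-decreasing. So the entries of $w$ make their first
appearances in order, and deleting all other positions from $Z^n$ leaves a prefix
$w^m$. The case $t=\lfloor n/2\rfloor$ gives the bound on $m$.

Let $j=\lceil\log n\rceil$. The blocks of level above $j$ that meet $[1,n]$ all
begin at the same position. So the list for Lemma~\ref{lem:edit}(i) is determined
by $n$, $\theta\bmod2^j$, the $k_i$ with $i\leq j$, and one more length, which is
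at most $n$. This takes $O(\log^2n)$ bits.
\end{proof}

The last two lemmas serve for the upper bounds. Let $\Omega^k$ be the first $k$
bits of the halting probability $\Omega$ of the machine that defines $K$.

\begin{lemma}\label{lem:omega}
There is a constant $0<c\leq1/2$ such that for $u\in\Sigma^n$ and $0\leq k\leq n$,
$$
 K(u|\Omega^k)\leq K(u)-\min\{k,c\Delta(u)\}+O(\log n).
$$
\end{lemma}

\begin{proof}
Let $1\leq h\leq k$. Given $\Omega^h$, enumerate halting programs until their
weight exceeds the binary fraction $0.\Omega^h$. Call these programs early, and
the other halting programs late. The late programs have weight at most $2^{-h}$.

Suppose that a shortest program for $u$ is early. The early programs then define
a rational distribution $P$ on $\Sigma^n$, with the missing mass put on $0^n$,
such that $K(P)\leq h+O(\log n)$ and $P(u)\geq2^{-K(u)}$. Applying
\eqref{eq:coding} to $P_1$ and $P_2$ gives $c\Delta(u)\leq h+\log n$, for an
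absolute constant $0<c\leq1/2$.

Now take the largest integer $h\leq k$ with $h+\log n<c\Delta(u)$. If $h<1$ the
lemma is trivial. Otherwise the shortest programs for $u$ are late. The weights
of the late programs, multiplied by $2^h$, define a semimeasure that is lower
semicomputable from $\Omega^k$ and $h$. Hence
$K(u|\Omega^k)\leq K(u)-h+O(\log n)$.
\end{proof}

\begin{lemma}\label{lem:drop}
Let $Z$ be stationary, and let $\kappa(n)=\E K(Z^n)/n$. Then $\kappa(n)$
converges, the numbers $\gamma_j=|\kappa(2^j)-\kappa(2^{j+1})|$ have a finite sum,
and for integers $0\leq k\leq n$ and $1\leq r\leq n$,
\begin{equation}\label{eq:drop}
 \E\min\{k,c\Delta(Z^n)\}\leq n\big(\kappa(n)-\kappa(rn)\big)+k/r+O(\log n).
\end{equation}
\end{lemma}

\begin{proof}
Since $K(uv)\leq K(u)+K(v)+O(1)$, the sequence $\kappa$ converges by
subadditivity, and $\kappa(2n)\leq\kappa(n)+O(1/n)$. The increases of
$\kappa(2^j)$ thus have a finite sum, and because $\kappa\geq0$, so have the
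decreases. Cutting $Z^{rn}$ into windows $u_1,\dots,u_r$ of length $n$ gives
$$
 K(Z^{rn})\leq k+\sum_{i\leq r}K(u_i|\Omega^k)+O(\log n).
$$
Apply Lemma~\ref{lem:omega}, take expectations, and divide by $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $f$ is non-decreasing, (a) is equivalent to $\sum_jf(2^j)2^{-j}<\infty$.

\medskip\noindent
(a)$\Rightarrow$(b). Let $B=16$, and define
$$
 \rho_j=\sum_{i\geq1}2^{-|i-j|}\Big(\frac1{i^2}+\frac{9f(L_{i+1})}{L_i}\Big),
 \qquad\ell_j=\lceil\rho_jL_j\rceil.
$$
The $\rho_j$ have a finite sum, and $1/2\leq\rho_{j+1}/\rho_j\leq2$. Choose $j_0$
such that $7\leq\ell_{j+1}/\ell_j\leq33$ for $j\geq j_0$, and
$\sum_{j\geq j_0}\ell_j/L_j\leq1/72$. Let
$$
 Y_j=[-\ell_j,2\ell_j)+(L_j/4)\ZZ,\qquad
 S_j=[0,\ell_j)\setminus\bigcup_{j_0\leq i<j}Y_i.
$$
By periodicity, $T_j$ lies in $Y_j$ and avoids all $Y_i$ with $i<j$. So the layers
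are disjoint. The number of points removed from $[0,\ell_j)$ is at most
$$
 \sum_{j_0\leq i<j}3\ell_i\Big(\frac{4\ell_j}{L_i}+1\Big)
 \leq\frac{\ell_j}6+\frac{\ell_j}2.
$$
Hence $\ell_j/3\leq k_j\leq\ell_j$. This gives (L1), $L_j\leq3j^2k_j$, and
$k_{j-1}\geq3f(L_j)$.

Let $I$ have length at most $L_j$. For $i>2j$ we have $\ell_i\geq L_i/i^2>L_j$. If
$I$ meets such a $T_i$, then $I\subseteq Y_i$, and $I$ meets no higher layer. This
proves (L2) with $C=2$. The sets $Y_i$ with $i>2j$ consist of intervals longer than
$I$, so any union of them covers a prefix and a suffix of $I$. Thus for $i>2j$, the
set $T_i\cap I$ is a subinterval of $I$ from which $Y_{j_0},\dots,Y_{2j}$ are
removed. It follows that every set in (L3) is determined by
$\ell_{j_0},\dots,\ell_{2j}$, by $\min I\bmod L_{2j}$, and by $O(j)$ further bits.
So we have a layout.

Apply Lemma~\ref{lem:transfer} with $\eps=0.01$ and the sequence $w$ of
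\eqref{eq:linear}. For large $j$ and a window $u$ of length
$n\in[L_{j-1},L_j)$, both $\Delta(u)$ and $\Delta(u)-\Delta(u^\top)$ are at least
$$
 m/3\geq k_{j-1}/3\geq f(L_j)\geq f(n).
$$

\medskip\noindent
(a)$\Rightarrow$(c). Take $w$ and $\delta$ from \eqref{eq:two}. Use the block
process with $k_i=\lceil f(2^{i+3})/\delta\rceil+i^3$ and $i_0$ large. By
ergodicity, almost surely some position $t\geq0$ lies in no block. Dropping
$Z_1,\dots,Z_t$ changes the complexities by an amount that is bounded in $n$. For
large $n$, apply Lemma~\ref{lem:blocks} to $Z_{t+1}\dots Z_n$, and choose $i$ with
$2^i\leq(n-t)/2<2^{i+1}$. A block of level $i$ begins in the first half, and
$2^{i+3}\geq n$. So $m\geq k_i\geq f(n)/\delta+i^3$. The term $\delta i^3$ absorbs
the errors $O(\log^2n)$, and \eqref{eq:two} gives (c).

\medskip\noindent
(b)$\Rightarrow$(d) and (c)$\Rightarrow$(d). The closure of the set of shifts of
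$z$ is compact, so it carries a shift-invariant probability measure. For this
process $Z^n$ is always a window of $z$, which gives (d). For $\eps=1/2$, the
process in (c) satisfies $\Pr[\Delta(Z^n)\geq f(n)]\to1$.

\medskip\noindent
(d)$\Rightarrow$(a). Let the probability in (d) be at least $q>0$ for large $n$.
Fix $d$ with $2^{-d}\leq q/2$. For large $j$ take $n=2^j$, $r=2^d$ and
$k=\lfloor cf(n)\rfloor$. By \eqref{eq:trivial}, $k\leq n$, and the left side of
\eqref{eq:drop} is at least $qk-O(j)$. Therefore
$$
 \frac{qc}2\,f(2^j)2^{-j}\leq\gamma_j+\dots+\gamma_{j+d-1}+O(j2^{-j}).
$$
The right side has a finite sum over $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
The numbers $\delta_j=f(2^j)2^{-j}$ are non-increasing, and the condition is
equivalent to $\sum_{j\geq2}\delta_j/\log j<\infty$.

Suppose that the process exists. Apply \eqref{eq:drop} with $k=n=2^j$ and $r=2^d$,
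where $d=\lceil2\log j\rceil$. For large $j$ this gives
$$
 c\delta_j\leq\gamma_j+\dots+\gamma_{j+d-1}+O(j^{-2}).
$$
Divide by $\log j$ and sum. For large $i$, the term $\gamma_i$ occurs for
$O(\log i)$ values of $j$, all at least $i/2$. So the sum is finite.

Conversely, suppose that the condition holds, and let
$$
 \rho_i=\frac{50\,\delta_{\lfloor i/2\rfloor}}{\log i}+\frac1{i^2},\qquad
 k_i=\max_{i_0\leq h\leq i}\lceil\rho_h2^h\rceil.
$$
The $\rho_i$ are non-increasing and have a finite sum, so $\rho_i=o(1/i)$. For
large $i_0$,
$$
 \sum_{i\geq i_0}k_i2^{-i}\leq2\sum_{h\geq i_0}\lceil\rho_h2^h\rceil2^{-h}\leq1/8.
$$
Take the block process for the sequence $w$ of \eqref{eq:linear}.

Let $2^{j+1}\leq n<2^{j+2}$, with $j$ large. Number the binary digits of $\theta$
from 0. For $i>j$, let $A_i$ be the event that digits $j,\dots,i-1$ are 1 and
digit $i$ is 0. These events are disjoint, and $\Pr[A_i]=2^{j-i-1}$. On $A_i$ a
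block of level $i$ begins in $[1,2^j]$.

A block of level $h$ contains $0$ exactly if $\theta\bmod2^h<k_h$. Given $A_i$,
this has probability at most $4k_h2^{-h}$:
\begin{itemize}
\item For $h\leq j$ the residue is uniform.
\item For $j<h\leq i+1$ it is at least $2^{h-2}$, which exceeds $k_h$.
\item For $h>i+1$ it is uniform on $2^{h-i-1}$ values, of which the $s$-th
smallest is at least $s2^{i-1}$.
\end{itemize}
So given $A_i$, Lemma~\ref{lem:blocks} applies with probability at least $1/2$.
Using \eqref{eq:trivial} for all other outcomes, we obtain
$$
 \E\Delta(Z^n)\geq0.4\sum_{i>j}2^{j-i-2}\min\{k_i,2^j\}-O(j^2).
$$
For $j<i\leq j+\log j$ we have $\min\{k_i,2^j\}\geq\rho_i2^i$ and
$\delta_{\lfloor i/2\rfloor}\geq\delta_j$. Hence for large $j$,
$$
 \E\Delta(Z^n)\geq2^j\Big(\frac{5\lfloor\log j\rfloor}{\log(2j)}\,\delta_j
 +\frac1{40j^2}\Big)-O(j^2)\geq2^{j+2}\delta_j\geq f(n).\qedhere
$$
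\end{proof}

A linear excess in all windows is impossible even along a subsequence of lengths,
but along a subsequence every smaller rate occurs.

\begin{corollary}\label{cor:sub}
Every stationary process satisfies $\E\Delta(Z^n)=o(n)$, and every sequence has
windows of length $n$ with excess $o(n)$. For every $0\leq g(n)=o(n)$ there is a
sequence such that, for infinitely many $n$, all its windows of length $n$ have
excess at least $g(n)$.
\end{corollary}

\begin{proof}
With $k=n$ and fixed $r$, \eqref{eq:drop} gives
$\limsup_n\E\Delta(Z^n)/n\leq1/(cr)$, and $r$ is arbitrary. For a sequence, apply
this to the process used in (b)$\Rightarrow$(d). For the last statement choose
increasing $n_i$ with $g(n_i)\leq2^{-i}n_i$, and apply
Proposition~\ref{prop:main} to $f(n)=\sum_{n_i\leq n}g(n_i)$.
\end{proof}

Finally, additivity can fail by a constant \emph{factor} in all long windows.

\begin{corollary}
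For every $0<\alpha<1$ there are $\lambda>1$ and $z\in\Sigma^\ZZ$ such that, for
large $n$, all windows $u$ of $z$ of length $n$ satisfy
$$
 K(u)=\Theta(n^\alpha),\qquad K_1(u)+K_2(u)\geq\lambda K(u).
$$
For $\alpha=1$ no such sequence exists.
\end{corollary}

\begin{proof}
Choose $B$ with $(1-\alpha)\log B\geq1$. The integers
$\nu_j=\lfloor(1-\alpha)\log L_j\rfloor$ are then strictly increasing. Let $S_j$
consist of the odd multiples of $2^{\nu_j}$ in $[0,L_j/8)$. For large $j_0$, all
elements of $T_j$ are odd multiples of $2^{\nu_j}$. So the layers are disjoint, and
$k_j=\Theta(L_j^\alpha)$.

An interval $I$ of length at most $L_j$ contains $O(k_j)$ points of all layers
above $j$ together, and at most one multiple of $L_j$. This gives (L2) with
$C=\lceil1/(1-\alpha)\rceil$. The set in (L3) is an arithmetic progression if
$i>j$. Otherwise it is determined by $i$, $\nu_i$, $|I|$ and $\min I\bmod L_j$. So
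we have a layout.

Lemma~\ref{lem:transfer} and \eqref{eq:linear} give a sequence in which, for large
$j$, all windows of length $n\in[L_{j-1},L_j)$ have $\Delta(u)\geq k_{j-1}/3$. Such
a window is determined by its pattern, one period of each layer $i\leq j$, and
$O(k_j)$ further symbols. Hence $K(u)=O(n^\alpha)$, and by \eqref{eq:trivial} both
$K(u)$ and $\Delta(u)$ are $\Theta(n^\alpha)$. The case $\alpha=1$ is excluded by
Corollary~\ref{cor:sub}.
\end{proof}

We do not know whether, for small $\alpha$, the factor $\lambda$ can be made
arbitrarily close to 2.

\begin{thebibliography}{99}

\bibitem{B09} B.~Bauwens. Additivity of on-line decision complexity is violated
by a linear term in the length of a binary string. arXiv:0908.4457, 2009.

\bibitem{B14} B.~Bauwens. Asymmetry of the Kolmogorov complexity of online
predicting odd and even bits. In \emph{STACS 2014}, LIPIcs 25, pages 125--136.
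Numbering as in arXiv:1307.4007.

\bibitem{BM} B.~Bauwens and M.~Marchenko. Space-bounded online Kolmogorov
complexity is additive. arXiv:2502.02777, 2025.

\bibitem{CSVV} A.~Chernov, A.~Shen, N.~Vereshchagin, and V.~Vovk. On-line
probability, complexity and randomness. In \emph{ALT 2008}, pages 138--153.

\bibitem{Debowski} \L.~D\c{e}bowski. Is natural language a perigraphic process?
The theorem about facts and words revisited. arXiv:1706.04432, 2017.

\bibitem{DLS} B.~Durand, L.~Levin, and A.~Shen. Complex tilings.
\emph{Journal of Symbolic Logic}, 73(2):593--613, 2008.

\bibitem{GTV} P.~G\'acs, J.~Tromp, and P.~Vit\'anyi. Algorithmic statistics.
\emph{IEEE Transactions on Information Theory}, 47(6):2443--2463, 2001.

\bibitem{JK} K.~Jacobs and M.~Keane. 0-1-sequences of Toeplitz type.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 13:123--131, 1969.

\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov
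Complexity and Its Applications}. Springer, 4th edition, 2019.

\bibitem{Muchnik} An.~Muchnik. Algorithmic randomness and splitting of
supermartingales. \emph{Problems of Information Transmission}, 45(1):54--64, 2009.

\bibitem{RU} A.~Rumyantsev and M.~Ushakov. Forbidden substrings, Kolmogorov
complexity and almost periodic sequences. In \emph{STACS 2006}, pages 396--407.

\bibitem{VS} N.~Vereshchagin and A.~Shen. Algorithmic statistics: forty years
later. arXiv:1607.08077, 2016.

\end{thebibliography}

\end{document}
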